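# The Exact Exponential Rate of Greedy Active Diagnosis with Sensor Noise and Persistent Faults

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Bayesian active diagnosis with a budget of $T$ actions, where the reward is the prior mass of the states ruled out. The noise is i.i.d. with a fixed law on $m\ge2$ modes, and there is a fixed number $r$ of equiprobable persistent fault modes. For uniform noise, Yong and Ozay stated a greedy approximation ratio of order $m^{-T}$. We determine the worst-case ratio up to factors independent of $T$. Without faults it is constant for fair-coin noise, and otherwise it is $\Theta(T\beta^{-T})$ for an explicit $\beta<m$. For uniform noise, $\beta=\lfloor(m+1)^2/4\rfloor/m$. With faults it is zero, but choosing $r$ actions at a time gives $\Theta(Tm^{-T})$. Lookahead of depth $o(T)$ improves neither base. Assuming the Parameterized Inapproximability Hypothesis, no deterministic polynomial-time policy does either. Finally, without faults and with the optimum bounded away from zero, the exponent of the worst greedy reward is a Shannon capacity.**

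## I. Introduction

In safety-critical diagnosis, a state may be discarded only when the measurements make it impossible. A natural measure of progress is then the prior mass of the discarded states. For reliable sensors, greedy sensing collects a $1-1/e$ fraction of the optimal expected reward [1]. We ask how much of this guarantee survives noise and faults, and whether more planning can recover the rest.

**Related Work.** Yong, Gao and Ozay [2] introduced weak adaptive submodularity to handle persistent faults. Yong and Ozay [3] added non-persistent noise and proposed three rewards. We study the first, the eliminated prior mass. For $r$ uniform fault modes and $m$ uniform noise modes, they state the greedy ratio $1-e^{-1/(rm^T)}$ [3, Theorem 2 and Corollary 1]. Their proof rests on a bound from [2], to which Fujii and Sakaue later gave a counterexample [4, Appendix G.2]. That counterexample does not determine the ratio for noise alone, or what another policy could guarantee with faults.

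Other analyses of noisy tests concern different objectives, such as the cost of identification [5], [6] or mutual information [7]. Our examples use a pattern from [5], in which a myopic policy prefers sequential search to more informative tests. Our rates are instances of maximal leakage [8] and channel capacity [9]. Our hardness proof is related to Manurangsi's reduction from biclique to Littlestone dimension [10], which also makes selected table entries informative and sets the others to zero.

**Contributions.** For fixed $r$ and a fixed i.i.d. noise law, we prove guarantees and examples that match up to constant factors. For uniform noise without faults, the guarantee improves on the one stated in [3] by a factor $\Omega(2^T)$. With faults, we show that a planning horizon of exactly $r$ is needed for a positive ratio, and that the base $m$ in [3] then becomes correct. We show that both bases persist under lookahead of depth $o(T)$ and, under the Parameterized Inapproximability Hypothesis, for all deterministic polynomial-time policies. The bounds are worst cases over all observation maps. The matching examples have exponentially many states and actions in $T$.

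## II. Motivation: Informative Readings That Rule Nothing Out

Consider a system of binary components. Each has a sensor that errs with probability $0.2$. The operator can also run a reliable check of any one complete diagnosis.

A sensor reading changes the posterior but rules out no state, so greedy sensing ignores it and checks diagnoses one by one. A better policy reads the sensors and then checks the most likely diagnosis. The loss of greedy sensing therefore depends on how much readings can reveal while eliminating nothing.

Faults increase this amount. Suppose that the sensors are either all exact or all disconnected, and that a disconnected sensor outputs noise. The readings then eliminate nothing even when they are perfectly accurate.

## III. Problem Formulation

Let $\mathcal X$, $\mathcal V$ and $\mathcal Y$ be finite sets of states, actions and outputs. The state $X$ has prior $p$. A fault mode $q\in[r]=\{1,\dots,r\}$ is drawn once, with $\mathbb P[q\mid x]\ge\sigma>0$ for all $x,q$. The case $r=1$ means no faults.

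The noise modes $w_1,w_2,\dots\in[m]$ are i.i.d. and independent of $(X,q)$. Their law $\nu$ satisfies
$$\nu_1\ge\dots\ge\nu_m=\theta>0,\qquad m\ge2.$$
Action $v_t$ returns $y_t=\mu(v_t,X,q,w_t)$ for a known map $\mu$. Actions may be repeated.

Write $Y(v,x,q)=\{\mu(v,x,q,w):w\in[m]\}$. A state $x$ is *compatible* with a history $\psi_t=((v_i,y_i))_{i\le t}$ if some $q$ has $y_i\in Y(v_i,x,q)$ for all $i$. The reward is
$$f(\psi_t)=p(\{x:x\text{ is not compatible with }\psi_t\}).$$
This is $f_{\rm I}$ of [3], called $f_{\rm IV}$ there when $r=1$. For a policy $\pi$, put $F(\pi)=\mathbb E f(\psi_T)$. The optimum $\mathrm{OPT}=\max_\pi F(\pi)$ is attained by a deterministic policy.

**Problem 1 (Worst-Case Ratio).** *Fix $\nu$ and $r$. For a rule that assigns a policy $\pi$ to each instance, determine $\inf F(\pi)/\mathrm{OPT}$ as a function of $T$. The infimum is over instances with $\mathrm{OPT}>0$ in which $q$ is uniform and independent of $X$.*

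## IV. Preliminaries

**Definition 1 (Greedy Policies).** Let $h$ be the smaller of $\ell$ and the remaining budget.

- The *$\ell$-block greedy* policy repeatedly chooses the sequence of $h$ actions with the largest conditional expected gain, and executes it.
- The *depth-$\ell$ lookahead* policy repeatedly computes an optimal adaptive plan for $h$ actions, and executes its first action.

For $\ell=1$, both are the greedy policy of [3]. The $T$-block greedy policy is the best non-adaptive policy. Our results hold however ties are broken. For fixed $r$ and $m$, the $r$-block greedy policy runs in time polynomial in $T$ and the size of the tables that describe the instance.

**Definition 2 (Noise Constants).** For $k\in[m]$, let $\nu^{(k)}$ be the law on $k$ points obtained by merging the $m-k+1$ largest atoms of $\nu$. With $H$ denoting entropy in nats, set
$$\beta=\max_k\,k(\nu_1+\dots+\nu_{m-k+1}),\qquad C=\max_k\,\big(\ln k-H(\nu^{(k)})\big),$$
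$$\lambda=\begin{cases}\beta,&r=1,\\ m,&r\ge2,\end{cases}\qquad \Lambda_T=\sum_{t=0}^{T-1}\lambda^t.$$

We have $1\le\beta<m$ and $C\ge0$. Taking $k=2$ shows that $\beta=1$ only for the fair coin $\nu=(\frac12,\frac12)$.

**Lemma 1.** *Let $P$ be the law of a function of $w\sim\nu$ that takes exactly $k$ values. Then $\max_yP(y)\le\beta/k$ and $\ln k-H(P)\le C$.*

*Proof.* For $j<k$, any $j$ values of the function account for at least $j$ atoms of $\nu$. Their mass is thus at least that of the $j$ smallest atoms. Hence $\nu^{(k)}$ majorizes $P$, so its largest atom is no smaller and its entropy is no larger. ∎

Only Theorem 4 uses the following assumption. A *2-CSP* consists of variables over an alphabet $\Sigma$ and $n$ constraints, each on two distinct variables. Its *value* is the largest fraction of constraints that one assignment satisfies.

**Parameterized Inapproximability Hypothesis (PIH) [11].** *There is a constant $\gamma<1$ such that, for every computable $g$, no algorithm with running time $g(n)|\Sigma|^{O(1)}$ distinguishes value $1$ from value at most $\gamma$.*

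PIH implies the same statement for every constant $\gamma\in(0,1)$. To see this, pass to the constraint–variable projection game and repeat it a constant number of times. By Rao's theorem [12], the $t$-fold repetition of a projection game of value at most $1-\varepsilon$ has value at most $(1-\varepsilon/2)^{\Omega(\varepsilon t)}$, whatever the alphabet. We assume PIH directly, and not through the Exponential Time Hypothesis, which has been reported to be false (see [13]).

## V. The Limits of Noisy Bayesian Active Diagnosis

### A. Overview

Table I summarizes the results. The proofs are in the Appendix.

TABLE I: Worst-case ratios for fixed $\nu$ and $r$. In the middle column, the last four rows assume $\beta>1$.

| Policy | Noise only ($r=1$) | Faults and noise ($r\ge2$) |
|---|---|---|
| Greedy, as stated in [3] for uniform $\nu$ | $\ge1-e^{-1/m^T}$ | $\ge1-e^{-1/(rm^T)}$ |
| Greedy | $\Theta(T\beta^{-T})$ | $0$ |
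| $r$-block greedy, or best non-adaptive | $\Theta(T\beta^{-T})$ | $\Theta(Tm^{-T})$ |
| Lookahead of depth $o(T)$ | $\le\beta^{-T+o(T)}$ | $\le m^{-T+o(T)}$ |
| Deterministic polynomial time, under PIH | base $\beta$ is optimal | base $m$ is optimal |

The guarantee does not use weak adaptive submodularity. If greedy sensing earns little, then for each block of $r$ actions almost all states have the same set of possible outputs. An optimal policy earns reward only through the few deviant states. We bound how quickly it can locate them while its readings look ordinary.

### B. Theoretical Analysis

*1) The Guarantee:*

**Theorem 1.** *There is a constant $c_0=c_0(\nu,r,\sigma)>0$ such that, on every instance with $T\ge r$, both the $r$-block greedy policy and the best non-adaptive policy satisfy*
$$F\ge c_0\,\frac{T}{\Lambda_T}\,\mathrm{OPT}.$$
*For $r=1$ one can take $c_0=\theta/13$.*

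*2) Matching Examples:* In all our examples, the state and the fault mode are uniform and independent, and $\mathrm{OPT}>0$.

**Theorem 2.** *Suppose that $\lambda>1$ and $T\ge3$.*

*(i) There is an instance on which, for every $\ell$, the $\ell$-block greedy policy has*
$$F\le 8T\lambda^{1-T}\,\mathrm{OPT}.$$

*(ii) For $1\le\ell\le T-2$, there is an instance on which depth-$\ell$ lookahead has*
$$F\le 8T\lambda^{1-T}(2eT/\ell)^{\ell\log_2m}\,\mathrm{OPT}.$$

For $\lambda>1$ we have $\Lambda_T=\Theta(\lambda^T)$, so part (i) matches Theorem 1. The extra factor in part (ii) is $e^{o(T)}$ when $\ell=o(T)$. The block length in Theorem 1 is also best possible.

**Proposition 1.** *If $\ell<r\le T$, then $\ell$-block greedy and depth-$\ell$ lookahead both have worst-case ratio $0$, for every $\nu$.*

In particular, the ratio stated in [3, Theorem 2] fails whenever $2\le r\le T$. The failure of one-step greedy is in the spirit of [4]. What is new here is the exact threshold $r$.

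*3) Instances with a Large Optimum:* For $r\ge2$, the examples of Theorem 2 have $\mathrm{OPT}\ge1/4$. For $r=1$, requiring a large optimum changes the rate from $\ln\beta$ to $C$.

**Theorem 3.** *Let $r=1$ and fix $s\in(0,1)$. As $T\to\infty$, the infimum of the greedy reward over instances with $\mathrm{OPT}\ge s$ is $e^{-CT+o(T)}$.*

*4) All Efficient Policies:* Call a policy *efficient* if a deterministic algorithm computes its next action from the instance tables and the history in time $g(T)\cdot(\text{input size})^{O(1)}$, for some computable $g$. This includes all deterministic polynomial-time policies.

**Theorem 4.** *Assume PIH. Fix $r$ and a rational law $\nu$, and let $1<\lambda'<\lambda$. No efficient policy has worst-case ratio at least $(\lambda')^{-T}$ for all large $T$.*

*5) Special Cases:* For uniform noise,
$$\beta=\max_k\frac{k(m-k+1)}m=\frac{\lfloor(m+1)^2/4\rfloor}m.$$
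For fair-coin noise without faults, Theorem 1 gives greedy sensing the ratio $1/26$ at every budget, in place of about $2^{-T}$. Adding a second fault mode moves the base from $1$ to $2$. Further fault modes do not change it.

## VI. Illustrative Example

Return to the system of Section II, with $30$ components, no faults and $T=31$. Here $\nu=(0.8,0.2)$, the noise law of the experiments in [3], and $\beta=1.6$.

Greedy sensing performs only checks until one succeeds, and earns at most $62/2^{30}<6\cdot10^{-8}$. Reading each sensor once and checking the resulting diagnosis earns more than $1.2\cdot10^{-3}$. The ratio is therefore below $5\cdot10^{-5}$. By Theorem 1, every fault-free system with this noise and budget has ratio above $1.3\cdot10^{-7}$, whereas $2^{-T}<5\cdot10^{-10}$. Table II gives the bases for several laws.

TABLE II: Bases of the exponential decay.

| Noise law | No faults, large optimum ($e^C$) | No faults ($\beta$) | Faults ($m$) |
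|---|---|---|---|
| $(0.5,0.5)$ | $1$ | $1$ | $2$ |
| $(0.8,0.2)$ | $\approx1.21$ | $1.6$ | $2$ |
| uniform, $m=3$ | $\approx1.06$ | $4/3$ | $3$ |
| uniform, $m=4$ | $\approx1.14$ | $3/2$ | $4$ |

## VII. Conclusions

An exponential loss in the budget is unavoidable for greedy diagnosis with i.i.d. noise, except for fair-coin noise without faults. Its base is $\beta$ without faults. With faults, actions must be planned $r$ at a time, and the base is $m$. We have not determined the leading constants or treated faults without noise. It also remains open whether $\mathrm{FPT}\ne\mathrm W[1]$ suffices for Theorem 4.

## References

[1] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 42:427–486, 2011.

[2] S.Z. Yong, L. Gao, and N. Ozay. Weak adaptive submodularity and group-based active diagnosis with applications to state estimation with persistent sensor faults. In *American Control Conference*, 2017.

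[3] S.Z. Yong and N. Ozay. Discrete state estimation with persistent sensor faults and non-persistent noise via noisy Bayesian active diagnosis. In *American Control Conference*, 2018.

[4] K. Fujii and S. Sakaue. Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. In *ICML*, 2019. arXiv:1904.10748.

[5] D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *NIPS*, 2010.

[6] S. Jia, F. Navidi, V. Nagarajan, and R. Ravi. Optimal decision tree and adaptive submodular ranking with noisy outcomes. arXiv:2312.15357.

[7] Y. Chen, S.H. Hassani, A. Karbasi, and A. Krause. Sequential information maximization: When is greedy near-optimal? In *COLT*, 2015.

[8] I. Issa, A.B. Wagner, and S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 66(3), 2020.

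[9] T.M. Cover and J.A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[10] P. Manurangsi. Improved inapproximability of VC dimension and Littlestone's dimension via (unbalanced) biclique. arXiv:2211.01443.

[11] D. Lokshtanov, M.S. Ramanujan, S. Saurabh, and M. Zehavi. Parameterized complexity and approximability of directed odd cycle transversal. In *SODA*, 2020.

[12] A. Rao. Parallel repetition in projection games and a concentration bound. *SIAM Journal on Computing*, 40(6), 2011.

[13] B. Laekhanukit, editor. A note on total FPT-inapproximability of $k$-Clique from the $k$-Clique Hypothesis. arXiv:2612.26260.

[14] G.L. Nemhauser, L.A. Wolsey, and M.L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.

[15] J.L. Carter and M.N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18(2), 1979.

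## Appendix

### A. Deviant States and the Proof of Theorem 1

Let $X'\sim p$ be independent of everything else. Then $F(\pi)$ is the probability that $X'$ is incompatible with $\psi_T$.

For a block $a=(a_1,\dots,a_r)\in\mathcal V^r$, the possible output vectors in state $x$ form the set
$$S_a(x)=\bigcup_{q\in[r]}\prod_{i=1}^rY(a_i,x,q).$$
Given $X=x$, each of them has probability at least $\tau=\sigma\theta^r$. Let $S_a^*$ be a most probable value of $S_a(X)$. The *deviant* states for $a$ are
$$D_a=\{x:S_a(x)\ne S_a^*\}.$$

Put $n=\lfloor T/r\rfloor$. Choose blocks $a^1,\dots,a^n$ in turn, each adding as much prior mass as possible to the union of their deviant sets. Let $D$ be the final union and $\delta=p(D)$. The added masses are nonincreasing, so the last is at most $\delta/n$. Hence
$$p(D_a\setminus D)\le\delta/n\quad\text{for every block }a.\tag{1}$$

**Lemma 2.** *The $r$-block greedy policy and the best non-adaptive policy both have*
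$$F\ge(1-1/e)\,\frac\tau2\,\min\{\delta,\tfrac12\}.$$

*Proof.* Run each $a^j$ on $(X,q)$ with fresh noise, and let $E_j$ be the event that its output lies outside $S_{a^j}(X')$. Put $u=\mathbb P[\bigcup_jE_j]$. The best non-adaptive policy earns at least $u$.

Call $(S_{a^j}(x))_{j\le n}$ the *signature* of $x$, and let $p_*$ be the largest probability of a signature. If $p_*>1/2$, that signature must be $(S^*_{a^j})_j$, and then $p_*=1-\delta$. In either case, $X$ and $X'$ have different signatures with probability at least $1-p_*\ge\min\{\delta,\frac12\}$. By symmetry, with at least half that probability some $j$ has $S_{a^j}(X)\not\subseteq S_{a^j}(X')$. Given such a pair $(X,X')$, the event $E_j$ has probability at least $\tau$. Thus $u\ge\frac\tau2\min\{\delta,\frac12\}$.

We finish with the argument of [14]. Let $G_i$ be the expected greedy reward after $i<n$ blocks. Appending $a^j$ would gain at least $\mathbb P[X'\text{ is still compatible},\,E_j]$ in expectation. These $n$ probabilities sum to at least $u-G_i$. After every history, the greedy block is at least as good as each $a^j$. So $G_{i+1}-G_i\ge(u-G_i)/n$, which gives $G_n\ge(1-1/e)u$. Further actions cannot reduce the reward. ∎

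**Lemma 3.** *If $r=1$, then $\mathrm{OPT}\le(3+\Lambda_T/T)\,\delta$.*

*Proof.* Here blocks are single actions and $n=T$. Fix a deterministic optimal policy $\pi$. If neither $X$ nor $X'$ is deviant for any action taken, they have the same possible outputs at every step, and $X'$ stays compatible.

By (1) and independence, $X'$ is deviant for some action taken with probability at most $2\delta$. Also $\mathbb P[X\in D]=\delta$. Therefore
$$\mathrm{OPT}\le3\delta+\sum_{t=0}^{T-1}\mathbb P[A_t],\tag{2}$$
where $A_t$ is the event that $X\notin D$ and $v_{t+1}$ is the first action for which $X$ is deviant.

Let $\Psi_t$ consist of the histories of length $t$ that follow $\pi$ and have $y_i\in S^*_{v_i}$ for all $i$. The weights $U(\psi)=\prod_{i\le t}|S^*_{v_i}|^{-1}$ sum to $1$ over $\Psi_t$. If $x$ is deviant for no action of $\psi$, Lemma 1 gives $\mathbb P[\psi\mid x]\le\beta^tU(\psi)$. Hence
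$$\mathbb P[A_t]\le\beta^t\sum_{\psi\in\Psi_t}U(\psi)\,p(D_{\pi(\psi)}\setminus D)\le\beta^t\delta/T.\tag{3}$$
Substituting into (2) proves the lemma. ∎

**Lemma 4.** *If $r\ge2$ and $K_0=1+T^r/n$, then*
$$\mathrm{OPT}\le\big(2K_0+2r(rm+1)\Lambda_T/n\big)\,\delta.$$

*Proof.* We may assume $K_0\delta\le1/2$, since $\mathrm{OPT}\le1$. Call a history of length $t\le T$ *ordinary* if
$$(y_{i_1},\dots,y_{i_r})\in S^*_{(v_{i_1},\dots,v_{i_r})}\quad\text{for all }(i_1,\dots,i_r)\in[t]^r.\tag{4}$$
Indices may repeat, and the empty history is ordinary.

*Ordinary histories earn little.* Suppose that $x$ is incompatible with an ordinary history $\psi$. For each mode $q$, choose $i_q$ with $y_{i_q}\notin Y(v_{i_q},x,q)$, and let $a=(v_{i_1},\dots,v_{i_r})$. The corresponding output vector is in $S_a^*$ but not in $S_a(x)$, so $x\in D_a$. There are at most $T^r$ such blocks. By (1), $f(\psi)\le K_0\delta\le1/2$.

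*There are few ordinary histories.* Fix a deterministic optimal policy $\pi$. A state is compatible with at most $rm^t$ histories of length $t$ that follow $\pi$, one for each $(q,w_1,\dots,w_t)$. Each ordinary history is compatible with at least half the prior mass. So at most $2rm^t$ ordinary histories of length $t$ follow $\pi$.

*Few states can leave an ordinary history.* Fix an ordinary $\psi$, and let $v=\pi(\psi)$ and $a=(v,\dots,v)$. Consider an output $y$ whose addition makes $\psi$ non-ordinary.

- If $(y,\dots,y)\notin S_a^*$, every state compatible with the extended history lies in $D_a$.
- There are at most $rm$ other outputs $y$, because $S_a^*$ equals $S_a(x)$ for some $x$. For each, fix one index tuple that violates (4). Every state compatible with the extended history is deviant for the block of that tuple.

Thus at most $rm+1$ deviant sets contain all the states that can produce a non-ordinary extension of $\psi$. By (1),
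$$\mathbb P[\psi_T\text{ is not ordinary}]\le\delta+\sum_{t=0}^{T-1}2rm^t(rm+1)\,\delta/n.$$
Adding the reward of at most $K_0\delta$ from ordinary histories proves the lemma. ∎

*Proof of Theorem 1.* Lemmas 3 and 4 give $\mathrm{OPT}\le K\delta$ with $K\ge2$. Since $\mathrm{OPT}\le1$, it follows that $\mathrm{OPT}\le K\min\{\delta,\frac12\}$. Lemma 2 then gives the ratio $(1-1/e)\tau/(2K)$.

For $r=1$ we have $\tau=\theta$ and $K\le4\Lambda_T/T$, and $(1-1/e)/8>1/13$. For $r\ge2$ we have $n\ge T/(2r)$ and $\Lambda_T\ge2^{T-1}$. So $K=O(\Lambda_T/T)$, with a constant that depends only on $r$ and $m$. ∎

### B. Probes, Checks, and the Proofs of Theorem 2 and Proposition 1

Each example has a *class* map $c$ on $\mathcal X$, with $c(X)$ uniform on $N\ge2$ values. For each class there is a *check*, which reports whether $c(X)$ is that class and is unaffected by faults and noise. All other actions are *probes*. We use two properties.

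- $(B_\ell)$ After any possible history with at most $\ell$ probes, the compatible states are exactly those that agree with the checks.
- $(I_\ell)$ The output vector of any fixed sequence of at most $\ell$ probes is independent of $c(X)$.

Under $(B_T)$, every policy satisfies
$$F\le\mathbb P[\text{some check is positive}]+T/N.\tag{5}$$

In the *dry run* of a deterministic policy, probes are performed as usual but every check is answered negatively. (Extend the policy arbitrarily to impossible histories.) The dry run agrees with the true run until the first positive check. So some check is positive exactly when $c(X)$ is among the classes checked in the dry run.

**Lemma 5.** *Under $(B_\ell)$, the $\ell$-block greedy policy has $F\le2T/N$. Under $(B_\ell)$ and $(I_\ell)$, so does depth-$\ell$ lookahead.*

*Proof.* We may assume $N>T$. Suppose that the history consists of $t<T$ distinct negative checks. The class is uniform on the $M=N-t$ survivors, and $h=\min\{\ell,T-t\}\le M-1$. After $j$ new checks, the expected number of survivors is
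$$\varphi(j)=\frac{j+(M-j)^2}{M},$$
which decreases strictly for $0\le j\le M-1$. By $(B_\ell)$, probes eliminate nothing. Every best block therefore consists of $h$ distinct new checks.

Now take a deterministic adaptive plan of depth $h$. By $(I_\ell)$, each transcript of its dry run has the same probability under every surviving class. If the dry run makes $J$ new checks, the plan thus leaves $\mathbb E\varphi(J)$ survivors in expectation. Unless its first action is a new check, $J\le h-1$ always, and the plan is not optimal.

Both policies therefore perform only new checks until one is positive. This happens with probability $T/N$, and otherwise the reward is $T/N$. ∎

*Proof of Proposition 1.* Take states $(b,z)\in\{0,1\}\times[N]$ with class $z$, and $r$ probes. Probe $i$ outputs the noise mode $w$, except that it is stuck at $1$ when $b=1$ and $q=i$.

A history with fewer than $r$ probes omits some probe $i$. In mode $i$, every state can produce all the observed probe outputs. So $(B_\ell)$ holds, and $(I_\ell)$ holds because probes ignore $z$. By Lemma 5, both policies earn at most $2T/N$.

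Now run all $r$ probes. With probability at least $\theta^r/2$, we have $b=0$ and every output equals $m$. This eliminates all states with $b=1$, so $\mathrm{OPT}\ge\theta^r/4$. Let $N\to\infty$. ∎

**Digit probes.** The remaining examples use one construction. Let $k=m$ if $r\ge2$. If $r=1$, let $k\ge2$ attain the maximum defining $\beta>1$. Write $k=k_1\cdots k_d$ as a product of primes, and let $\Gamma=\mathbb F_{k_1}\times\dots\times\mathbb F_{k_d}$. Each probe $v$ is specified by a *digit* $z_v(x)\in\Gamma$.

- If $r=1$, the probe outputs $z_v(x)+\xi(w)$. Here $\xi$ sends the $m-k+1$ most likely modes to $0$, and sends the others bijectively to $\Gamma\setminus\{0\}$.
- If $r\ge2$, identify $[m]$ with $\Gamma$. The probe outputs $w$ when $q=r$, and $z_v(x)$ otherwise.

Every state can produce every sequence of probe outputs, so $(B_T)$ holds. Moreover, for every $x$ and any $t$ probes,
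$$\mathbb P[\text{all }t\text{ probes return their digits}\mid X=x]\ge\tfrac12(\lambda/k)^t.\tag{6}$$
Indeed, this probability is $(\beta/k)^t$ if $r=1$, and at least $1-1/r$ if $r\ge2$.

*Proof of Theorem 2.* Let $\mathcal X=\Gamma^{T-1}$, with one digit probe for each coordinate. Consider the policy that probes every coordinate and then checks the class of the observed vector. By (6),
$$\mathrm{OPT}\ge\tfrac12(\lambda/k)^{T-1}(1-1/N)\ge\tfrac14(\lambda/k)^{T-1}.\tag{7}$$

For (i), let $c(x)=x$. Then $N=k^{T-1}$, and the claim follows from (7) and Lemma 5.

For (ii), we use the Gilbert–Varshamov argument. For each $i\le d$, take a maximal subspace $L_i\subseteq\mathbb F_{k_i}^{T-1}$ with no nonzero vector of Hamming weight at most $\ell$. It is nonzero because $\ell<T-1$. By maximality, every vector is within distance $\ell$ of $L_i$. Hence
$$|L_i|\ge\frac{k_i^{T-1}}{k_i^\ell(eT/\ell)^\ell}.$$
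Write $x=(x^1,\dots,x^d)$ with $x^i\in\mathbb F_{k_i}^{T-1}$. Let $c(x)$ list the inner products of each $x^i$ with a basis of $L_i$. This class is uniform. Since $d\le\log_2k\le\log_2m$,
$$N=\prod_i|L_i|\ge k^{T-1}(2eT/\ell)^{-\ell\log_2m}.$$
A basis of $L_i$ together with any $\ell$ distinct unit vectors is linearly independent. So any $\ell$ coordinates of $X$ are jointly independent of $c(X)$, and $(I_\ell)$ holds. Now apply (7) and Lemma 5. ∎

### C. Proof of Theorem 3

*Lower bound.* We refine Lemma 3 by truncating the likelihood ratio, as in standard strong converses for channel coding. Along the optimal policy, put
$$Z_t=\ln\big(|S_{v_t}(X)|\cdot\mathbb P[y_t\mid X,v_t]\big).$$
This variable lies in $[\ln\theta,\ln m]$, an interval of length $b=\ln(m/\theta)$. Given $X$ and $\psi_{t-1}$, its variance is at most $b^2/4$, and its mean is at most $C$ by Lemma 1. Apply Kolmogorov's maximal inequality to the martingale of centered sums. Except with probability $s/4$, all partial sums of $Z_1,\dots,Z_T$ are at most
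$$A=CT+b\sqrt{T/s}.$$

On $A_t$, the sum $Z_1+\dots+Z_t$ equals $\ln(\mathbb P[\psi_t\mid X]/U(\psi_t))$. Outside the exceptional event, we may therefore replace $\beta^t$ in (3) by $e^A$. The events $A_t$ are disjoint, so (2) gives
$$s\le\mathrm{OPT}\le3\delta+s/4+e^A\delta.$$
Thus $\delta\ge\frac{3s}{16}e^{-A}$. By Lemma 2, the greedy reward is at least $e^{-CT-O(\sqrt T)}$.

*Upper bound.* If $C=0$, it suffices that rewards are at most $1$. Otherwise use digit probes, now with a value $k\ge2$ that attains $C$. The additive channel $z\mapsto z+\xi(w)$ has capacity $\ln k-H(\nu^{(k)})=C$.

Fix $C'\in(0,C)$. By Shannon's coding theorem [9], there are codes of length $T-1$ with $N=\lceil e^{C'T}\rceil$ messages whose average decoding error tends to $0$. Let the states and the classes be the messages, and let the digit of probe $i$ be the $i$th code symbol.

Probing every symbol and checking the decoded message earns $1-o(1)$, so $\mathrm{OPT}\ge s$ for large $T$. By Lemma 5, greedy sensing earns at most $2Te^{-C'T}$. Let $C'\uparrow C$. ∎

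### D. Proof of Theorem 4

Take $k$ and $\Gamma$ as in Appendix B. Choose an integer $R\ge1$ with $\lambda k^{-3/R}>\lambda'$, and put $B=16R^2$ and $\gamma=1/(2RB^2)$.

We are given a 2-CSP with $n$ constraints, whose value is either $1$ or at most $\gamma$. We may assume that every variable occurs in a constraint. Duplicating all constraints lets us assume that $n$ exceeds any given constant. Set
$$T=Rn+1,\qquad N=k^{Rn},\qquad M=2T^2k^{4T}.$$
Let $\mathcal H$ be a family of maps $\Sigma\to[M]$ in which a uniform member collides on any two distinct values with probability at most $1/M$. Such a family can be constructed in time polynomial in $|\Sigma|+M$ [15].

*The instance.* A state is a triple $(c,h,g)$ of independent uniform components:

- the class $c\in\Gamma^{[n]\times[R]}$;
- a map $h\in\mathcal H$;
- a map $g_u:[M]\to\Gamma^{\deg u}$ for each variable $u$, where $\deg u$ counts the constraints on $u$.

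A *label* is a pair $(u,a)$ with $a\in\Sigma$. Its *weight* is $\deg u$, and it is *active* if $g_u(h(a))=0$.

There is one digit probe for each constraint $j$, each $i\in[R]$, and each pair of labels that satisfies constraint $j$. Its digit is $c_{j,i}$ if both labels are active, and $0$ otherwise. The tables can be built in time $|\Sigma|^{O(1)}$ times a computable function of $n$.

*Value $1$.* The labels of a satisfying assignment are all active with probability $\prod_uk^{-\deg u}=k^{-2n}$. Run their $Rn$ probes, and check the class spelled by the outputs. By (6),
$$\mathrm{OPT}\ge\frac{k^{-2n}\lambda^{Rn}}{4N}.\tag{8}$$

*Value at most $\gamma$.* Fix a deterministic policy. Also fix the fault mode and the noise sequence, which are independent of the state. For each probe in the dry run, record which of its two labels are active, and record the digit if both are. The record determines the dry run. There are at most $(k+3)^T\le k^{3T}$ records.

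Let $L$ be the set of labels that a record shows to be active, so that $|L|\le2T$. Call the record *heavy* if $L$ has total weight above $8Rn$, and note that $8Rn\ge4T$.

The map $h$ fails to be injective on the values occurring in $L$ with probability at most $2T^2/M=k^{-4T}$. Given an $h$ that is injective on them, the labels of $L$ are active independently. So each heavy record has probability at most $2k^{-4T}$. All heavy records together have probability at most $2k^{-T}\le1/N$.

Now take a record that is not heavy. Call a constraint *covered* if $L$ contains a pair of labels satisfying it.

- The variables with more than $B$ labels in $L$ have total degree at most $8Rn/B=n/(2R)$. They therefore touch at most that many constraints.
- Give each other variable a uniformly random label from $L$, or an arbitrary one if it has none. Every remaining covered constraint is satisfied with probability at least $B^{-2}$. So there are at most $\gamma B^2n=n/(2R)$ of them.

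At most $n/R$ constraints are covered, so the record reveals at most $n$ coordinates of $c$. The event that this record occurs depends only on $(h,g)$ and those coordinates. Given the record, the other coordinates remain uniform. The dry run then checks the true class with probability at most $Tk^n/N$.

Averaging over the fault mode and noise, and applying (5), we obtain
$$\mathrm{OPT}\le\frac{1+Tk^n+T}{N}\le\frac{3Tk^n}{N}.\tag{9}$$

*The gap.* The right side of (8), divided by the right side of (9), is
$$\frac{(\lambda k^{-3/R})^{T-1}}{12T},$$
which exceeds $(\lambda')^T$ for large $n$. A policy with ratio at least $(\lambda')^{-T}$ therefore earns more than $3Tk^n/N$ exactly when the 2-CSP has value $1$.

Its decision tree has at most $k^T$ leaves. If the policy is efficient, we can expand this tree and compute $F$ exactly, in time $|\Sigma|^{O(1)}$ times a computable function of $n$. This contradicts PIH. ∎
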